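\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\B}{\mathrm{B}}
\newcommand{\X}{\bm{X}}
\newcommand{\bb}{\bm{b}}

\title{\textbf{A Short Proof of the Convergence Rate of the Local Modal Outer-Product-Gradient Estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local modal outer product gradient (LMOPG) method of Li, Ding and Gao estimates a dimension reduction subspace from the gradients of the conditional mode. Their main theorem gives the rate $(nh_1^ph_2^3)^{-1/2}+h_1^2+h_2^2$ for a local maximizer of a kernel objective, and a corresponding rate for the subspace. We give a short, self-contained proof. When the parameter is measured in units of $h_2$, one mean and one variance control all derivatives of the objective, and the rate follows from the first-order condition for a maximum on a cube. The same estimate gives the subspace rate and asymptotic normality. The original proof uses two hypotheses that are missing from the printed statement: a third derivative of the error density and, for the subspace, an integrability condition. We state both and show that neither can simply be dropped.

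\textbf{Keywords:} sufficient dimension reduction; outer product gradient; modal regression; convergence rate.
\end{abstract}

\section{Introduction}
Let $y$ be a real response and $\X$ a vector of $p$ predictors. Sufficient dimension reduction looks for a $p\times d$ matrix $\B_0$ such that $\B_0^\top\X$ retains the relevant information about $y$ \citep{Li1991}. Only $\mathrm{Span}(\B_0)$ is identifiable. The outer product gradient method \citep{Xia2002} estimates it from local linear estimates of the gradient of the conditional mean.

When the errors are skewed, the conditional mode can reveal directions that the mean misses. Kernel estimators of a linear conditional mode were studied by \citet{Kemp2012} and \citet{YaoLi2014}. \citet{Yao2012} localized the objective with a fixed response bandwidth, and \citet{YaoXiang2016} let both bandwidths tend to zero for a scalar predictor. \citet{LDG2024} use the multivariate local linear version to define LMOPG. Their Theorem~2 gives its convergence rate, and their Theorem~3 concerns its limiting distribution.

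The proof of that rate follows \citet{YaoXiang2016}. It expands the objective to third order and treats the three terms separately. The difficult term is the cubic one, whose bound is asserted by analogy with the linear one. If $\alpha_n$ denotes the rate, taking absolute values bounds this term by $O_p(\alpha_n^3/h_2^3)$. Since $\alpha_n\ge h_2^2$, this never gives the required $o_p(\alpha_n^2)$. A complete proof therefore needs cancellation that is uniform in the parameter. Such uniformity is usually obtained from empirical process theory \citep{VW1996}, as in the work of \citet{Chen2016} on local constant modal regression. Fixed point arguments \citep{Kuchibhotla2018} take uniform control of the Hessian as an input.

In this paper we work on a neighbourhood of radius $h_2$ instead of $\alpha_n$. On that scale, differentiation only replaces the Gaussian kernel by one of its derivatives, so a single calculation covers every order. The fundamental theorem of calculus then makes the bound uniform. No expansion of the sample objective, covering argument or concentration inequality is needed for the rate. The bound holds in expectation, so it can also be averaged over the evaluation points.

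Bounding a random supremum by integrals of derivatives is a known device. It is used in quasi-likelihood analysis \citep{Yoshida2011,Masuda2023}, and a version with mixed derivatives on a box appears in \citet[Lemma~4.3]{HairerXu2018}. Our final step on eigenvectors is a special case of the argument of \citet{DK1970}. Both are proved below. Our contribution is to use the first device on the scale $h_2$, where it replaces the term-by-term analysis.

Section~2 recalls the estimator. Section~3 states the results and compares their hypotheses with the printed ones. Section~4 gives examples concerning these hypotheses, and Section~5 concludes. The proofs are in the Appendix.

\section{Local Modal outer-product gradient method}
\subsection{The Model}
The observations $(y_i,\X_i)$, $i=1,\dots,n$, are independent copies of $(y,\X)$, where
\[
y=m(\X)+\varepsilon^*
\]
and $m(z)$ depends on $z$ only through $\B_0^\top z$. The predictor has density $f$. Given $\X=z$, the error has density $g(t\mid z)$ with mode zero. Primes on $g$ denote derivatives in $t$. Put
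\[
\bb(z)=\nabla m(z),\qquad \B=E\{\bb(\X)\bb(\X)^\top\},\qquad \kappa(z)=-g''(0\mid z).
\]
By the chain rule, $\bb(z)\in\mathrm{Span}(\B_0)$. For statements about the subspace we assume, as \citet{LDG2024} do, that $\B$ has rank $d$. Then $\B=V\Lambda V^\top$, where the columns of $V$ are an orthonormal basis of $\mathrm{Span}(\B_0)$ and $\Lambda$ is diagonal and positive. We choose the basis $\B_0=V\Lambda$, so that $\B_0\B_0^\top=\B\B^\top$ as in their proof.

\subsection{Methodology}
Fix $x\in\mathbb R^p$ and let $\theta=(m(x),\bb(x)^\top)^\top$. Let $\phi$ be the standard normal density, $\phi_h(t)=h^{-1}\phi(t/h)$, and
\[
K_i=h_1^{-p}K\Big(\frac{\X_i-x}{h_1}\Big),\qquad
Z_i=\begin{pmatrix}1\\(\X_i-x)/h_1\end{pmatrix},\qquad
H=\mathrm{diag}(1,h_1,\dots,h_1).
\]
The LMOPG objective at $x$ is
\[
\mathrm L(\vartheta)=\frac1n\sum_{i=1}^nK_i\,\phi_{h_2}\big(y_i-Z_i^\top H\vartheta\big),\qquad \vartheta\in\mathbb R^{p+1}.
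\]
We study it through the rescaled function
\[
F(u)=h_2^{-2}\,\mathrm L(\theta+h_2H^{-1}u)\qquad\text{on the cube } U=[-1,1]^{p+1}.
\]
For an estimator $\hat\theta=(\hat b_0,\hat\bb^\top)^\top$, write $\hat\theta^*=H\hat\theta$, $\theta^*=H\theta$ and $\hat u=(\hat\theta^*-\theta^*)/h_2$.

The theorem asserts that a good local maximizer exists, and for this it suffices to let $\hat u$ maximize $F$ over $U$. More generally, our results hold for every measurable choice of $\hat\theta$ with the following property:
\begin{quote}
if all maximizers of $F$ over $U$ are interior points, then $\hat u$ is a local maximizer of $F$ lying in $U$.
\end{quote}
In the remaining case $\hat\theta$ may be any other local maximizer, or any other value.

Repeating the fit at each $\X_j$ gives
\[
\hat\B=\frac1n\sum_{j=1}^n\hat\bb(\X_j)\hat\bb(\X_j)^\top .
\]
The estimated basis $\hat V$ consists of orthonormal eigenvectors for the $d$ largest eigenvalues of $\hat\B$.

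\section{Theoretical Properties}
We use the following conditions at the point $x$.

\medskip
(A1) The function $m$ is twice continuously differentiable.

(A2) For $z$ near $x$, the densities $g(\cdot\mid z)$ are uniformly bounded, $g'(0\mid z)=0$ and $\kappa(z)>0$. The functions $g(0\mid\cdot)$ and $\kappa$ are continuous at $x$. The derivative $g'''(t\mid z)$ exists and is bounded for $(t,z)$ near $(0,x)$.

(A3) The density $f$ is bounded, and it is continuous and positive at $x$.

(A4) The kernel $K$ is a bounded probability density with bounded support.

\medskip
Apart from the clause on $g'''$, these follow from (A1)--(A4) of \citet{LDG2024}. Their (A2) lists two derivatives, but their proof expands $g$ to third order, and \citet{YaoXiang2016} assume four derivatives. With only two, the rate is false (Example~\ref{ex:smooth}).

Define
\[
\alpha_n=(nh_1^ph_2^3)^{-1/2}+h_1^2+h_2^2,\qquad
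\delta_n=\frac{\alpha_n}{h_2}=(nh_1^ph_2^5)^{-1/2}+\frac{h_1^2}{h_2}+h_2,
\]
\[
R_i=m(\X_i)-m(x)-\bb(x)^\top(\X_i-x),\qquad
r(t\mid z)=g(t\mid z)-g(0\mid z)+\tfrac12\kappa(z)t^2,
\]
\[
w=EK_1,\qquad J=E\{K_1\kappa(\X_1)Z_1Z_1^\top\},\qquad \lambda=\lambda_{\min}(J).
\]
Let $M\ge1$ be the least constant such that, almost surely on $\{K_1>0\}$ and for all real $t$,
\begin{equation}\label{eq:M}
|R_1|\le Mh_1^2,\quad 0\le\kappa(\X_1)\le M,\quad g(t\mid\X_1)\le M,\quad |r(t\mid\X_1)|\le M|t|^3 .
\end{equation}
Under (A1)--(A4), $M=O(1)$ as $h_1\to0$. For the last inequality, use Taylor's formula for small $t$ and the boundedness of $g$ and $\kappa$ for the other $t$. Also $w\le\sup f$ and
\[
J\to\kappa(x)f(x)\tilde\Delta_1,\qquad \tilde\Delta_1=\int K(v)\,\bar v\bar v^\top\,dv,\qquad \bar v=(1,v^\top)^\top .
\]
This limit is positive definite, since a density cannot be concentrated on a hyperplane. Hence
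\[
\Gamma_{h_1}(x):=M^2\sqrt w/\lambda=O(1).
\]
We set $\Gamma_{h_1}(x)=\infty$ if no finite $M$ exists or if $\lambda=0$.

The proofs rest on the following estimate, which says that $\nabla F(u)$ is uniformly close to $-Ju$.

\begin{lemma}\label{lem}
Let $D(u)=\nabla F(u)+Ju$. Suppose that (A4) and \eqref{eq:M} hold, $f$ is bounded and $Mh_1^2\le h_2$. Then for every multi-index $\nu$, including $\nu=0$,
\[
E\sup_{u\in U}\|\partial^\nu D(u)\|_2\le CM^2\sqrt w\,\delta_n,
\]
where $C$ depends only on $\nu$, $p$, $K$ and $\sup f$.
\end{lemma}

Conditions at one point cannot control an average over all points. At this step \citet{LDG2024} invoke a uniform integrability condition, their (A5), which is not among the hypotheses of their theorem. We replace it by the following explicit condition. Example~\ref{ex:tail} shows that some condition is needed, and Example~\ref{ex:A5} verifies this one for standard designs.

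\medskip
(A5) $E\|\bb(\X)\|_2^4<\infty$, and $E\big[(1+\|\bb(\X)\|_2)\min\{\Gamma_h(\X),1/h\}\big]=O(1)$ as $h\to0$.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A4), and let $h_1,h_2\to0$, $nh_1^ph_2^5\to\infty$ and $h_1^2/h_2\to0$.

(i) With probability tending to one, $\hat\theta$ is a local maximizer of $\mathrm L$. Moreover,
\[
\|\hat\theta^*-\theta^*\|_2=O_p(\alpha_n).
\]
In particular, $\hat\theta\to\theta$ in probability when $h_1$ and $h_2$ have the same order.

(ii) Suppose also that $h_1$ and $h_2$ have the same order, (A5) holds and $\|\hat\bb-\bb\|_2$ is bounded by a constant. Then $h_1E\|\hat\B-\B\|_F=O(\alpha_n)$, and
\begin{equation}\label{eq:sub}
h_1\|\hat\B\hat\B^\top-\B_0\B_0^\top\|_F=O_p(\alpha_n),\qquad
h_1\|\hat V\hat V^\top-VV^\top\|_F=O_p(\alpha_n).
\end{equation}
The same holds if $\hat\B$ is replaced by $\int\hat\bb(x)\hat\bb(x)^\top f(x)\,dx$ or by the expectation of this integral.
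\end{theorem}

This gives both conclusions of Theorem~2 of \citet{LDG2024} over its whole range of bandwidths. That paper writes $\hat\B$ for the eigenvectors in its algorithm and for $E(\hat\bb\hat\bb^\top)$ in its proof, and part (ii) covers both. Its proof treats $\hat\bb$ and $\bb$ as bounded. We need only their difference to be bounded, which is automatic when $\hat u$ maximizes $F$ over $U$.

Lemma~\ref{lem} also gives the limiting distribution. Let $m^{(2)}$ be the Hessian of $m$, and put
\[
\Delta_1=\int K^2(v)\bar v\bar v^\top dv,\quad
\upsilon_1=\int K(v)\bar v\,dv,\quad
\upsilon_2=\int K(v)\bar v\;v^\top m^{(2)}(x)v\,dv .
\]

\begin{theorem}\label{thm:clt}
Under the conditions of Theorem~\ref{thm:rate}(i), there are nonrandom vectors $\beta_n=O(h_1^2+h_2^2)$ such that
\[
\sqrt{nh_1^ph_2^3}\,\big(\hat\theta^*-\theta^*-\beta_n\big)\stackrel{L}{\longrightarrow}
\mathrm N\Big(0,\ \frac{g(0\mid x)}{4\sqrt\pi\,\kappa(x)^2f(x)}\,\tilde\Delta_1^{-1}\Delta_1\tilde\Delta_1^{-1}\Big).
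\]
If $g'''$ is continuous at $(0,x)$, then
\[
\beta_n=\tilde\Delta_1^{-1}\Big\{\frac{h_1^2}{2}\upsilon_2-\frac{h_2^2\,g'''(0\mid x)}{2g''(0\mid x)}\upsilon_1\Big\}+o(h_1^2+h_2^2).
\]
\end{theorem}

This is a corrected form of their Theorem~3. The printed version does not subtract $\theta^*$ and subtracts the $h_2^2$ bias twice, and the variance formula in its proof lacks the factor $\sqrt\pi$.

\section{Examples}
The first two examples satisfy (A1)--(A4) and the bandwidth conditions as printed in \citet{LDG2024}. In both, $\varepsilon^*$ is independent of $\X$.

\begin{example}[Two derivatives of $g$ are not enough]\label{ex:smooth}
Let $p=1$, $m(z)=z$, $\X\sim \mathrm N(0,1)$ and $h_1=h_2=n^{-1/8}$. Let $g$ be a unimodal density with two bounded continuous derivatives such that, near zero,
\[
g(t)=g(0)-t^2/2+\operatorname{sgn}(t)|t|^{5/2}.
\]
For every fixed $A$, with probability tending to one, $\mathrm L$ has no stationary point $\vartheta$ with $\|H(\vartheta-\theta)\|_2\le A\alpha_n$.
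\end{example}

\begin{example}[Pointwise conditions are not enough]\label{ex:tail}
Let $p=2$, $m(z)=z_1$, $\varepsilon^*\sim \mathrm N(0,1)$, $h_1=h_2=n^{-1/9}$ and
\[
f(z)=\big\{\pi(e+\|z\|_2^2)\log^2(e+\|z\|_2^2)\big\}^{-1}.
\]
Theorem~\ref{thm:rate}(i) holds at every $x$. Nevertheless, each assertion in \eqref{eq:sub} fails for some choice of $\hat\theta$ with bounded slopes.
\end{example}

\begin{example}[Designs satisfying (A5)]\label{ex:A5}
Suppose that $m^{(2)}$ is bounded. Suppose also that, uniformly in $t$ and over the support of $\X$, the functions $g$, $g''$ and $g'''$ are bounded and $\kappa$ is bounded away from zero. Then (A5) holds if $\X$ is nonsingular normal. It also holds if the support is bounded and convex and $f$ is bounded above and away from zero on it.
\end{example}

\section{Conclusion}
On the scale $h_2$, the gradient of the LMOPG objective is linear up to an error of order $\alpha_n/h_2$, and all derivatives of the error have that same order. This gives the pointwise rate, the subspace rate and the normal limit, with no logarithmic factor in the bandwidth conditions. Like the original theorem, the results concern a local maximizer near the true parameter. They do not say that an iterative algorithm reaches it from an arbitrary starting value.

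\appendix
\section{Proofs of main results}
Below, $C$ denotes constants that do not depend on $n$, $x$ or the bandwidths.

\subsection*{Proof of Lemma \ref{lem}}
\begin{proof}
With $a_i(u)=u^\top Z_i-R_i/h_2$,
\begin{equation}\label{eq:F}
F(u)=\frac1{nh_2^3}\sum_{i=1}^nK_i\,\phi\big(\varepsilon_i^*/h_2-a_i(u)\big).
\end{equation}
On $\{K_i>0\}$ we have $\|Z_i\|_2\le C$ and $|a_i(u)|\le C$ for $u\in U$.

\emph{Mean.} Substituting $t=h_2s$ and using the definition of $r$, we get
\[
\frac1{h_2^3}\int\phi(t/h_2-a)\,g(t\mid z)\,dt=\frac{g(0\mid z)}{h_2^2}-\frac{\kappa(z)}2(1+a^2)+h_2\rho(a\mid z),
\]
where $\rho(a\mid z)=h_2^{-3}\int\phi(s-a)\,r(h_2s\mid z)\,ds$. By \eqref{eq:M}, on $\{K_1>0\}$ and for $|a|\le C$, the $k$th derivative of $\rho(a\mid\X_1)$ in $a$ is at most $M\int|\phi^{(k)}(s-a)||s|^3ds\le C_kM$ in absolute value. Differentiating under the expectation gives
\begin{equation}\label{eq:mean}
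ED(u)=E\Big[K_1Z_1\big\{\kappa(\X_1)R_1/h_2+h_2\rho'(a_1(u)\mid\X_1)\big\}\Big],
\end{equation}
and hence, for every $\nu$ and every $u\in U$,
\begin{equation}\label{eq:bias}
\|E\partial^\nu D(u)\|_2\le CM^2w\,(h_1^2/h_2+h_2).
\end{equation}

\emph{Variance.} Let $k=|\nu|+1$. By \eqref{eq:F}, $\partial^\nu\nabla F(u)$ is an average of $n$ independent vectors with norms at most $Ch_2^{-3}K_i|\phi^{(k)}(\varepsilon_i^*/h_2-a_i(u))|$. Given $\X_i$ with $K_i>0$, the last factor has second moment at most $Mh_2\int(\phi^{(k)})^2$. Since $EK_i^2\le Cw/h_1^p$,
\begin{equation}\label{eq:var}
E\|\partial^\nu D(u)-E\partial^\nu D(u)\|_2^2\le\frac{CMw}{nh_1^ph_2^5}.
\end{equation}
As $w\le\sup f$, \eqref{eq:bias} and \eqref{eq:var} give $E\|\partial^\nu D(u)\|_2\le CM^2\sqrt w\,\delta_n$ for every $\nu$ and every $u\in U$.

\emph{Supremum.} A smooth function $\psi$ on $[-1,1]$ satisfies $|\psi(s)|\le|\psi(t)|+\int_{-1}^1|\psi'|$. Averaging over $t$ gives $\sup|\psi|\le\int_{-1}^1(|\psi|+|\psi'|)$. For a smooth $\psi$ on $U$, we apply this in each coordinate in turn and obtain
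\begin{equation}\label{eq:cube}
\sup_U|\psi|\le\sum_{\mu\in\{0,1\}^{p+1}}\int_U|\partial^\mu\psi(u)|\,du .
\end{equation}
Apply \eqref{eq:cube} to each component of $\partial^\nu D$ and take expectations.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:rate}}
\begin{proof}
(i) Let $S=\sup_U\|D\|_2$. If $u\in U$ and $u^\top\nabla F(u)\ge0$, then
\begin{equation}\label{eq:key}
\lambda\|u\|_2^2\le u^\top Ju\le u^\top D(u)\le S\|u\|_2,\qquad\text{so}\qquad\|u\|_2\le S/\lambda .
\end{equation}
This applies to every stationary point in $U$. It also applies to every maximizer $u$ of $F$ over $U$, because $t\mapsto F(tu)$ is maximal on $[0,1]$ at $t=1$. Thus, if $S<\lambda$, all these maximizers are interior, and $\hat u$ is a local maximizer with $\|\hat u\|_2\le S/\lambda$.

The bandwidth conditions give $\delta_n\to0$, and Lemma~\ref{lem} gives $S/\lambda=O_p(\delta_n)$. Hence $P(S<\lambda)\to1$ and $\|\hat\theta^*-\theta^*\|_2=h_2\|\hat u\|_2=O_p(\alpha_n)$. If the bandwidths have the same order, then $\alpha_n/h_1=O(\delta_n)$, which gives consistency.

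\medskip
(ii) Write $\Gamma=\Gamma_{h_1}(x)$. We claim that, for every $x$,
\begin{equation}\label{eq:L1}
E\min\{1,\|\hat u\|_2\}\le C\min\{1,\delta_n\Gamma\}.
\end{equation}
We may assume $\delta_n\Gamma\le1$. Note that $\lambda\le J_{11}\le Mw$. If $Mh_1^2>h_2$, then $M\delta_n>1$ and $\delta_n\Gamma\ge w^{-1/2}\ge(\sup f)^{-1/2}$, so \eqref{eq:L1} is trivial. Otherwise it follows from Lemma~\ref{lem}, since the argument in (i) shows that $\min\{1,\|\hat u\|_2\}\le S/\lambda$.

The bound \eqref{eq:L1} also holds for the fit at $\X_j$, conditionally on $\X_j=x$. Indeed, $nF/(n-1)$ is the function \eqref{eq:F} for the other $n-1$ observations, plus one term whose gradient has norm at most $C/(nh_1^ph_2^3)\le C\delta_n^2$. That term adds at most $C\delta_n^2/\lambda\le C\delta_n^2\Gamma^2\le C\delta_n\Gamma$ to $S/\lambda$.

Now $\|\hat\bb-\bb\|_2$ is bounded and is at most $(h_2/h_1)\|\hat u\|_2$. Therefore
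\[
\|\hat\bb\hat\bb^\top-\bb\bb^\top\|_F\le(\|\hat\bb\|_2+\|\bb\|_2)\|\hat\bb-\bb\|_2\le C(1+\|\bb\|_2)\min\{1,\|\hat u\|_2\}.
\]
Averaging over $j$, and using \eqref{eq:L1}, $\delta_n\ge h_1^2/h_2+h_2\ge2h_1$ and (A5), we get
\[
E\|\hat\B-\B\|_F\le C\delta_nE\big[(1+\|\bb(\X)\|_2)\min\{\Gamma_{h_1}(\X),1/\delta_n\}\big]+Cn^{-1/2}=O(\delta_n).
\]
Here $Cn^{-1/2}$ bounds the mean distance from $n^{-1}\sum_j\bb(\X_j)\bb(\X_j)^\top$ to $\B$. For the integral versions of $\hat\B$, the same bound holds without this term. Since $h_1\delta_n=O(\alpha_n)$, the bound in expectation is proved. The first part of \eqref{eq:sub} follows from
\[
\hat\B\hat\B^\top-\B_0\B_0^\top=(\hat\B-\B)\hat\B+\B(\hat\B-\B).
\]

For the second part, let $Q=I-\hat V\hat V^\top$. The spectral norm $\|Q\hat\B\|_2$ is the $(d+1)$th largest eigenvalue of $\hat\B$, or zero if $d=p$. Since $\B$ has rank $d$, the min--max principle bounds it by $\|\hat\B-\B\|_2$. Hence $\|Q\B\|_2\le2\|\hat\B-\B\|_2$. Using $V=\B V\Lambda^{-1}$,
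\[
\|\hat V\hat V^\top-VV^\top\|_F=\sqrt2\,\|QV\|_F\le2\sqrt2\,\|\Lambda^{-1}\|_F\|\hat\B-\B\|_2=O_p(\delta_n).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:clt}}
\begin{proof}
Let $u_n$ maximize $EF$ over $U$, and put $\beta_n=h_2u_n$. Applying \eqref{eq:key} to $EF$ and using \eqref{eq:bias} gives $u_n=O(h_1^2/h_2+h_2)$. So $u_n$ is interior for large $n$, and $E\nabla F(u_n)=0$.

By Lemma~\ref{lem} with $|\nu|=1$, the Hessian of $F$ is $-J+o_p(1)$ uniformly on $U$. With probability tending to one, $\hat u\in U$ and $\nabla F(\hat u)=0$. Integrating the Hessian from $u_n$ to $\hat u$ then gives
\[
\hat u-u_n=\{J+o_p(1)\}^{-1}\nabla F(u_n).
\]
By \eqref{eq:F}, $(nh_1^ph_2^5)^{1/2}\nabla F(u_n)=\sum_iT_i$, where
\[
T_i=-\Big(\frac{h_1^p}{nh_2}\Big)^{1/2}K_iZ_i\,\phi'\big(\varepsilon_i^*/h_2-a_i(u_n)\big).
\]
These vectors are independent, centered and bounded by $C(nh_1^ph_2)^{-1/2}\to0$. Since $a_1(u_n)\to0$ uniformly on $\{K_1>0\}$ and $\int(\phi')^2=1/(4\sqrt\pi)$, dominated convergence gives
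\begin{align*}
nE\,T_1T_1^\top&=h_1^pE\Big[K_1^2Z_1Z_1^\top\int\phi'(s-a_1(u_n))^2g(h_2s\mid\X_1)\,ds\Big]\\
&\longrightarrow\frac{f(x)g(0\mid x)}{4\sqrt\pi}\Delta_1 .
\end{align*}
The normal limit follows from the Lindeberg--Feller and Slutsky theorems.

Finally, $Ju_n=ED(u_n)$, so \eqref{eq:mean} yields
\[
J\beta_n=E\big[K_1Z_1\{\kappa(\X_1)R_1+h_2^2\rho'(a_1(u_n)\mid\X_1)\}\big].
\]
Write $\X_1=x+h_1v$. Uniformly for $v$ in the support of $K$, we have $R_1=\frac12h_1^2v^\top m^{(2)}(x)v+o(h_1^2)$. If $g'''$ is continuous at $(0,x)$, dominated convergence also gives
\[
\rho'(a_1(u_n)\mid\X_1)\to\tfrac16g'''(0\mid x)\int s^4\phi(s)\,ds=\tfrac12g'''(0\mid x).
\]
Together with $J\to\kappa(x)f(x)\tilde\Delta_1$, this proves the formula for $\beta_n$.
\end{proof}

\section{Verification of the examples}
\subsection*{Example \ref{ex:smooth}}
Put $h=n^{-1/8}$, so that $\delta_n=3h$. Here $R_1=0$ and $|r(t)|\le C|t|^{5/2}$ for all $t$. As $(h,a)\to0$,
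\[
h^{1/2}\rho'(a)=h^{-5/2}\int(s-a)\phi(s-a)r(hs)\,ds\to c:=\int|s|^{7/2}\phi(s)\,ds>0 .
\]
The identity \eqref{eq:mean} remains valid. So does \eqref{eq:var}, which uses no property of $g$ except boundedness. With \eqref{eq:cube}, it gives $\sup_U\|D-ED\|_2=O_p(h)$. Hence, uniformly on $\|u\|_2\le3Ah$, the first component of $\nabla F(u)=D(u)-Ju$ equals $h^{1/2}\{cf(x)+o_p(1)\}$. It is therefore positive on this whole ball with probability tending to one.

\subsection*{Example \ref{ex:tail}}
We have $P(\|\X\|_2>n)=1/\log(e+n^2)$. So the fraction $\pi_n$ of observations with $\|\X_j\|_2>n$ satisfies $2\pi_n\log n\to1$ in probability. The expected total number of other observations in their kernel windows is at most $n^2\cdot Ch_1^2n^{-2}\to0$. Thus, with probability tending to one, at each of these points the intercept $y_j$ together with any slope maximizes $\mathrm L$ globally.

Start from any choice of $\hat\theta$ with bounded slopes. At these isolated points, use the slope $(1,1)^\top$ in one version and $(1,-1)^\top$ in another. Both versions are allowed in Section~2.2, and their values of $\hat\B_{12}$ differ by $2\pi_n$. On the other hand, $\B_0\B_0^\top=VV^\top=\mathrm{diag}(1,0)$, and
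\[
(\hat\B^2)_{12}=\hat\B_{12}\operatorname{tr}\hat\B,\qquad
\operatorname{tr}\hat\B\ge(\operatorname{tr}\hat\B^2)^{1/2},\qquad
|\hat\B_{12}|\le\|\hat\B\|_2\,|(\hat V\hat V^\top)_{12}| .
\]
So either assertion in \eqref{eq:sub} forces $\hat\B_{12}=O_p(n^{-1/9})$, which cannot hold for both versions.

\subsection*{Example \ref{ex:A5}}
Here $M$ is uniformly bounded and $\|\bb(x)\|_2\le C(1+\|x\|_2)$. With $W=x+h\,\mathrm{supp}\,K$, we have $w\le\sup_Wf$ and $\lambda\ge C^{-1}\inf_Wf$. For $\X\sim \mathrm N(\xi,\Sigma)$ and $h\le1$, it follows that
\[
\Gamma_h(x)\le C\exp\big\{\tfrac14(x-\xi)^\top\Sigma^{-1}(x-\xi)+C\|x\|_2\big\},
\]
which is integrable against $(1+\|x\|_2)f(x)$. For a bounded convex support, $\bb$ is bounded on the support. Moreover, $\Gamma_h$ is uniformly bounded outside a boundary strip of probability $O(h)$, and that strip contributes $O(h)\cdot h^{-1}=O(1)$ to the expectation in (A5).

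\begin{thebibliography}{99}

\bibitem[Chen et~al.(2016)]{Chen2016}
Chen, Y.-C., Genovese, C.~R., Tibshirani, R.~J. and Wasserman, L. (2016). Nonparametric modal regression. \emph{Annals of Statistics}, 44, 489--514.

\bibitem[Davis and Kahan(1970)]{DK1970}
Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.

\bibitem[Hairer and Xu(2018)]{HairerXu2018}
Hairer, M. and Xu, W. (2018). Large-scale limit of interface fluctuation models. arXiv:1802.08192.

\bibitem[Kemp and Santos~Silva(2012)]{Kemp2012}
Kemp, G.~C.~R. and Santos~Silva, J.~M.~C. (2012). Regression towards the mode. \emph{Journal of Econometrics}, 170, 92--101.

\bibitem[Kuchibhotla(2018)]{Kuchibhotla2018}
Kuchibhotla, A.~K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\bibitem[Li(1991)]{Li1991}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association}, 86, 316--327.

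\bibitem[Li et~al.(2024)]{LDG2024}
Li, Z., Ding, C. and Gao, W. (2024). A local modal outer-product-gradient estimator for dimension reduction. arXiv:2407.20738.

\bibitem[Masuda et~al.(2023)]{Masuda2023}
Masuda, H., Mercuri, L. and Uehara, Y. (2023). Quasi-likelihood analysis for Student-L\'evy regression. arXiv:2306.16790.

\bibitem[van~der Vaart and Wellner(1996)]{VW1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Xia et~al.(2002)]{Xia2002}
Xia, Y., Tong, H., Li, W.~K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{Journal of the Royal Statistical Society, Series B}, 64, 363--410.

\bibitem[Yao and Li(2014)]{YaoLi2014}
Yao, W. and Li, L. (2014). A new regression model: modal linear regression. \emph{Scandinavian Journal of Statistics}, 41, 656--671.

\bibitem[Yao et~al.(2012)]{Yao2012}
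Yao, W., Lindsay, B.~G. and Li, R. (2012). Local modal regression. \emph{Journal of Nonparametric Statistics}, 24, 647--663.

\bibitem[Yao and Xiang(2016)]{YaoXiang2016}
Yao, W. and Xiang, S. (2016). Nonparametric and varying coefficient modal regression. arXiv:1602.06609.

\bibitem[Yoshida(2011)]{Yoshida2011}
Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Annals of the Institute of Statistical Mathematics}, 63, 431--479.

\end{thebibliography}
\end{document}
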